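# THE NUMBER OF SCANNINGS NEEDED TO LOCATE A JUMP OF A REGRESSION FUNCTION

Claude

*Autonomous unpublished manuscript*

## Abstract

Qiu, Asano and Li [1] located a jump of an otherwise continuous regression function by scanning a difference kernel statistic. We ask how many scannings are needed for accuracy $O_P(1/n)$ when each may be any adaptively chosen linear statistic. We assume $n$ equidistant observations, normal errors, and one interior jump of magnitude of order one. If the continuous part is merely continuous, order $\log n$ suffices and cannot be reduced. If it is Hölder with exponent $\beta\le 1/2$, the number is $\log_2\log n+\log_\lambda\log n+O(1)$, where $\lambda=1+\beta$ for a known magnitude and $\lambda=(1+\sqrt{1+4\beta})/2$ for an unknown one. For $1/2<\beta\le1$ this formula holds for the rectangular kernel, while arbitrary weights remove its second term.

## 1. Introduction

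Qiu, Asano and Li [1] studied regression functions made of a continuous part and finitely many jumps. With one jump and an equidistant design, the observations are

$$y_i=g(i/n)+C\,1\{i/n>\xi\}+\varepsilon_i,\qquad i=1,\dots,n. \tag{1}$$

The location $\xi$ is unknown. The magnitude $C$ is known in their type (III) and unknown in their type (IV). They compute their estimate from $B$ evaluations, or scannings, of a kernel statistic, and conclude that $B$ need only be as large as the reciprocal bandwidth. The best of $B$ grid points has accuracy of order $1/B$, whereas the optimal rate is $1/n$ (Korostelev [2], Raimondo [3]). We determine how small $B$ can be if this rate is required.

Kovács et al. [4] showed that $O(\log n)$ adaptive evaluations suffice for a piecewise constant mean. They also treat small jumps and jumps near the boundary, which we do not. The closest lower bound concerns one spike in white noise, whose recovery takes order $\log\log n$ adaptive linear measurements (Indyk, Price and Woodruff [5]; Price and Woodruff [6]). Our subject is the cost of the unknown function $g$, which is absent from these works.

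Let the $\varepsilon_i$ be independent $N(0,\sigma^2)$, $\sigma>0$. A *modulus* is a nonzero concave nondecreasing function $\omega$ with $\omega(0)=\omega(0+)=0$. The class $\mathcal F_{IV}(\omega)$ is given by

$$|g(x)-g(x')|\le\omega(|x-x'|),\qquad \xi\in[1/4,3/4],\qquad C\in[1,2],$$

and $\mathcal F_{III}(\omega)$ is its subclass with $C=1$.

A *scanning* returns the exact value of $\langle w,y\rangle$, where $w\in\mathbb R^n$ may depend on earlier answers and on independent random numbers. The data are seen only through these answers. A scanning is *rectangular* if it has the form

$$R(a,h)=\frac1h\Big(\sum_{a<i\le a+h}y_i-\sum_{a-h<i\le a}y_i\Big),$$

which corresponds to the first kernel simulated in [1]. A budget $(B_n)$ is *sufficient* for a class if some procedures with $B_n$ scannings have $n(\hat\xi_n-\xi)=O_P(1)$ uniformly on it.

In Section 2 we prove that, for merely continuous $g$, no choice of weights improves on the order $\log n$ of bisection. In Section 3 we find the least sufficient budget for Hölder classes up to an additive constant. It separates types (III) and (IV) in the way that Newton's method differs from the secant method. Numerical values are given in Section 4. The letter $K$ denotes constants that do not depend on $n$ and may change from line to line.

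## 2. The (III) and (IV) Functions with a Merely Continuous Part

Put $\psi(z)=\max\{1,\log(1/\omega(e^{-z}))\}$. This function is nondecreasing and tends to infinity, and concavity gives $\psi(z)\le z+K$.

We first construct an estimate of $\tau=\lfloor n\xi\rfloor$. For integers $4\le h\le n/10$ and $\tau-h\le a\le\tau$, write

$$R(a,h)=C\Big(1-\frac{\tau-a}h\Big)+e(a,h),\qquad \bar e(h)=\max_a|e(a,h)|. \tag{2}$$

The function $g$ contributes at most $\omega(h/n)$ to $e$. The errors contribute $h^{-1}$ times a second difference of their partial sums over $(\tau-2h,\tau+h]$. Kolmogorov's inequality gives

$$P\{\bar e(h)>\omega(h/n)+xh^{-1/2}\}\le48\sigma^2x^{-2}. \tag{3}$$

*The start.* Let $\rho\le1/10$ satisfy $\omega(\rho)<1/5$. Maximize $R(a,h)$, with $h=\lfloor\rho n\rfloor$, over multiples $a$ of $\lfloor h/2\rfloor$. This is the estimate of [1] and takes $O(1/\rho)$ scannings. The jump contributes at least $1/2$ at some grid point, and nothing when $|a-\tau|\ge h$. So the maximizer is within $\rho n$ of $\tau$ with probability tending to one.

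*A step.* Call $\hat\tau$ *$h$-good* if $|\hat\tau-\tau|\le h/8$. In that case $a=\lfloor\hat\tau-h/8\rfloor$ satisfies $0\le\tau-a\le h/2$. Given $\hat C\in[1,2]$, let $\hat\tau'$ be $a+h(1-R(a,h)/\hat C)$, truncated to $[a,a+h]$. By (2),

$$|\hat\tau'-\tau|\le h\{\bar e(h)+|\hat C-C|\}. \tag{4}$$

A step whose window leaves the sample is skipped. Whether or not $\hat\tau$ is good, a step moves it by at most $h$.

The difference $R(a,h)-R(a-\lfloor h/2\rfloor,h)$, multiplied by $h/\lfloor h/2\rfloor$ and truncated to $[1,2]$, estimates $C$ within $6\bar e(h)$. Hence, except with probability $48\sigma^2h^{-1/2}$, two scannings turn an $h$-good estimate into an $h'$-good one, where

$$h'=\lceil56h\{\omega(h/n)+h^{-1/4}\}\rceil .$$

Begin with $h=\lceil8\rho n\rceil$ for a small fixed $\rho$, and iterate until $h$ falls below a large constant. Throughout,

$$h'\le h\max\{\omega(h/n),h^{-1/4}\}^{1/2}\le h/2 .$$

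The steps with $h>H$ fail with total probability $O(H^{-1/2})$, and the other steps move the estimate by at most $2H$. The final error is therefore $O_P(1)$.

We count the steps. There are $O(\log\log n)$ with $h'\le h^{7/8}$. Each other step increases $z=\log(n/h)$ by at least $\psi(z)/2$. It then either doubles $\psi$, which happens $O(\log\log n)$ times, or adds at least $1/4$ to $\int dz/\psi(z)$. Since $\psi(z)\le z+K$, the total number of scannings is

$$O\Big(\int_0^{\log n}\frac{dz}{\psi(z)}\Big). \tag{5}$$

We turn to the lower bound. Fix the random numbers of the procedure and assume $B<n$. We may take $w_1,\dots,w_B$ linearly independent, replacing a redundant scanning by a new rectangular one. Functions are identified with their vectors of values at the design points, and $\|P-Q\|=\sup_A|P(A)-Q(A)|$.

We shall use the following fact several times. Let $y\sim N(m,\Gamma)$ with $\Gamma$ positive definite. Obtain $v_1,v_2,\dots$ from $w_1,w_2,\dots$ by Gram–Schmidt for the inner product $u^T\Gamma v$. Then the variables $X_s=\langle v_s,y\rangle$ are equivalent to the answers, $v_s$ is determined by $X_1,\dots,X_{s-1}$, and given these, $X_s\sim N(\langle v_s,m\rangle,1)$.

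The first lemma lets us analyse a bounded prior as though it were normal. It is a variant of the bounds for sections and marginals in Ball [7] and Rudelson and Vershynin [8].

**LEMMA 1.** *Let $B$ affine functionals of $\eta\in\mathbb R^N$ be chosen adaptively. The probability of any event determined by the answers, for $\eta$ uniform on $[-1,1]^N$, is at most $5^B$ times its probability for standard normal $\eta$.*

PROOF. After adding unused coordinates and orthonormalizing, we may assume that $N>B$ and that the answers are $z=W(z)\eta$, where $W(z)$ has orthonormal rows. By Fubini's theorem, applied one row at a time, the density of the answers at $z$ is the integral of the density of $\eta$ over $\{x:W(z)x=z\}$. In the normal case it equals $(2\pi)^{-B/2}e^{-|z|^2/2}$.

Fix $z$, and put $u=W^Tz$ and $V=\ker W$. Then $|u|=|z|$, and $\langle u,x\rangle=|z|^2$ on $u+V$. In the uniform case the density is therefore

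$$e^{-|z|^2}\int_V\prod_ip_i(u_i+x_i)\,dx,\qquad p_i(r)=\tfrac12e^{u_ir}1\{|r|\le1\}.$$

Write the projection of the $i$th basis vector on $V$ as $\sqrt{c_i}\,\theta_i$, with $|\theta_i|=1$. Then $\sum c_i\theta_i\theta_i^T$ is the identity on $V$, and $\sum(1-c_i)=B$. Under the first condition, the Brascamp–Lieb inequality in the form of [7] states that

$$\int_V\prod_i\phi_i(\langle x,\theta_i\rangle)^{c_i}dx\le\prod_i\Big(\int\phi_i\Big)^{c_i}$$

for nonnegative integrable $\phi_i$. Take $\phi_i(r)=p_i(u_i+\sqrt{c_i}\,r)^{1/c_i}$, and bound the factors with $c_i=0$ by their suprema. Our integral is at most

$$\prod_ic_i^{-c_i/2}\,\|p_i\|_\infty^{1-c_i}\Big(\int p_i\Big)^{c_i}.$$

Now $c^{-c/2}\le e^{(1-c)/2}$, $\|p_i\|_\infty=e^{|u_i|}/2$ and $\int p_i\le e^{u_i^2/6}$. Also $|u_i|(1-c_i)\le u_i^2/3+\frac34(1-c_i)$. The density is thus at most $(e^{5/4}/2)^Be^{-|z|^2/2}$, and $e^{5/4}\sqrt{2\pi}/2<5$. ∎

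**LEMMA 2.** *Suppose that, given the past, $X_s$ is $N(\mu_s,1)$ under $P$ and $N(\mu_s',1)$ under $P'$, for $s\le t$. Then*

$$\|P-P'\|\le2E_P\min\Big\{1,\sum_{s\le t}|\mu_s-\mu_s'|\Big\}.$$

PROOF. Denote the expectation by $m$. Let $Q$ use the mean $\mu_s'$ while $\sum_{r\le s}|\mu_r-\mu_r'|\le1$, and $\mu_s$ afterwards. Changing one conditional law at a time gives $\|P-Q\|\le m$. The laws $Q$ and $P'$ agree on the event that the whole sum is at most one, and its complement has $P$-probability at most $m$. ∎

The next lemma is a sequential version of the leave-one-out comparison used for leverage scores by Cohen et al. [9].

**LEMMA 3.** *Fix linearly independent $w_1,\dots,w_s$. Let $G_1,\dots,G_m$ be positive semidefinite, with $\Gamma-\sum G_j$ positive definite. For each $j$, let $v_1,\dots,v_s$ be the Gram–Schmidt vectors for $\Gamma-G_j$, and put*

$$\alpha_r=v_r^TG_jv_r,\qquad F_s(j)=\min(1,\alpha_s)^{1/2}\,1\{\alpha_1+\dots+\alpha_{s-1}\le1\}.$$

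*Then $\sum_jF_s(j)^2\le8$.*

PROOF. Let $\tilde v$ be the $s$th Gram–Schmidt vector for $\Gamma$. Since $\sum_j\tilde v^TG_j\tilde v\le1$, it suffices to show $F_s(j)^2\le8\tilde v^TG_j\tilde v$ when the indicator is one.

Let $|\cdot|_0$ and $|\cdot|_1$ be the seminorms of $\Gamma-G_j$ and $G_j$. Let $u$ be the $\Gamma$-projection of $v_s$ on the span of $w_1,\dots,w_{s-1}$. The condition in the indicator gives $|u|_1\le|u|_0$. As $\langle u,v_s\rangle_0=0$,

$$2|u|_1^2\le u^T\Gamma u=u^T\Gamma v_s=\langle u,v_s\rangle_1\le|u|_1\sqrt{\alpha_s}.$$

Hence $|v_s-u|_1^2\ge\alpha_s/4$. The vector $v_s-u$ is proportional to $\tilde v$ and has squared $\Gamma$-norm at most $1+\alpha_s$. Thus $\tilde v^TG_j\tilde v\ge\alpha_s/\{4(1+\alpha_s)\}\ge\min(1,\alpha_s)/8$. ∎

*The prior.* We hide the jump in a random Cantor set near which $g$ is rough at every scale. Divide $[1/4,3/4]$ repeatedly into closed quarters, so that intervals of depth $d$ have length $\ell_d=4^{-d}/2$. For such an interval $I$ and $k=1,2,3$, let $\Lambda_{I,k}$ be the hat function of height one on the union of its $k$th and $(k+1)$th quarters.

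Give the intervals independent labels $k_I$, uniform on $\{1,2,3\}$. The interval $I_0=[1/4,3/4]$ is *alive*. If $I$ is alive, so are its two quarters not covered by $\Lambda_{I,k_I}$. Put

$$g=\sum_{I\text{ alive}}b_{d(I)}\,\eta_I\,\Lambda_{I,k_I},\qquad b_d=\tfrac12\omega(\ell_{d+1}),$$

with independent $\eta_I$ uniform on $[-1,1]$. Each term has modulus $\omega/2$ by concavity, and at most one term is nonzero at any point. So $g$ has modulus $\omega$.

Choose $I_{d+1}$ uniformly from the two alive quarters of $I_d$. Let $\xi$ be the common point of the $I_d$, and let $C=1$. This prior on $\mathcal F_{III}(\omega)$ does not depend on $n$.

At most $n$ coefficients affect the data. By Lemma 1, applied conditionally on everything else, we may make the $\eta_I$ standard normal at the price of a factor $5^B$. We do so from now on.

*Removing the fine structure near the jump.* Let $g_I$ be the sum of the terms of $g$ indexed by intervals contained in $I$. Let $\Gamma_I$ be its covariance matrix given the labels, and put $\Gamma=\sigma^2\mathrm{Id}+\Gamma_{I_0}$. Let $r_I$ equal zero to the left of $I$, one to its right, and be linear on $I$. Define

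$$f_d=g-g_{I_d}+r_{I_d}.$$

Given the labels and the path $(I_d)$, let $P_d^t$ be the law of the first $t$ answers when the regression function is $f_d$. The data are then $N(r_{I_d},\Gamma-\Gamma_{I_d})$. So $P_d^t$ is measurable for the $\sigma$-field $\mathcal A_d$ generated by $I_d$ and the labels of intervals not contained in $I_d$. These $\sigma$-fields increase with $d$.

Put $D^*=\lceil\log_2n\rceil$ and $b=\min(1,b_{D^*-1})$. For $d<D^*$ we estimate

$$\Delta_t(d)=E\|P_{d+1}^t-P_d^t\|.$$

The difference $f_{d+1}-f_d$ has two parts. One is a combination of the three hats $\Lambda_k=\Lambda_{I_d,k}$ with coefficients in $[-1,1]$. The other is conditionally a centred normal vector, independent of $f_d$, with covariance at most $\Gamma_{I_d}$. With $v_s$ the Gram–Schmidt vectors for $\Gamma-\Gamma_{I_d}$, write

$$N(G)=\min\Big\{1,\sum_{s\le t}(v_s^TGv_s)^{1/2}\Big\}.$$

Apply Lemma 2 conditionally on the difference, and then Jensen's inequality. This gives

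$$\|P_{d+1}^t-P_d^t\|\le2\int\Big\{N(\Gamma_{I_d})+\sum_{k=1}^3N(\Lambda_k\Lambda_k^T)\Big\}dP_d^t .$$

The label of $I_d$ is independent of $\mathcal A_d$, and $\Gamma_{I_d}\succeq b^2\Lambda_k\Lambda_k^T$ when it equals $k$. For each fixed sequence of answers, therefore,

$$E[N(\Gamma_{I_d})\mid\mathcal A_d]\ge\frac b3\sum_kN(\Lambda_k\Lambda_k^T).$$

Define $F_s(I)$ by Lemma 3, using the matrices $\Gamma_I$ of the alive intervals of depth $d$. It depends on the answers only through the first $s-1$. We have $N(\Gamma_{I_d})\le\sum_{s\le t}F_s(I_d)$, because if an indicator vanishes, the preceding terms already sum to at least one. Consequently

$$\Delta_t(d)\le\frac8b\sum_{s\le t}E\int F_s(I_d)\,dP_d^{s-1}. \tag{6}$$

Given all labels and $I_j$, where $j\le d$, the interval $I_d$ is uniform on $2^{d-j}$ alive intervals. For each fixed sequence of answers, Lemma 3 and the Cauchy–Schwarz inequality give

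$$E[F_s(I_d)\mid\mathcal A_j]\le3\cdot2^{-(d-j)/2}. \tag{7}$$

The law of the answers in (6) depends on $I_d$. To apply (7), we use the inequality between measures

$$P_d^{s-1}\le P_0^{s-1}+\sum_{j<d}\big(P_{j+1}^{s-1}-P_j^{s-1}\big)^+ .$$

The $j$th summand is $\mathcal A_{j+1}$-measurable and has expected mass $\Delta_{s-1}(j)$. With $\theta=2^{-1/4}$ and $\Delta_0=0$, we obtain

$$\Delta_t(d)\le\frac{24}b\sum_{s=0}^{t-1}\Big\{\theta^{2d}+\sum_{j<d}\theta^{2(d-j-1)}\Delta_s(j)\Big\}.$$

Put $m_t=1+8\max_{d<D^*}\theta^{-d}\Delta_t(d)$. Since $\theta(1-\theta)>1/8$, we have $m_t\le1+(192/b)\sum_{s<t}m_s$. Hence $m_t\le(200/b)^t$, and

$$\sum_{D\le d<D^*}\Delta_B(d)\le(200/b)^B\theta^D. \tag{8}$$

*The probability of success.* Let $0<\kappa\le1$ and $D=\lfloor(\kappa\log_2n-2)/4\rfloor$, and assume $D\ge0$. Then $\theta^D\le2n^{-\kappa/16}$. An interval of length $2n^{-\kappa}$ meets at most three intervals of depth $2D$. So if the answers follow $P_D^B$, the event $|\hat\xi-\xi|\le n^{-\kappa}$ has probability at most $3\cdot2^{-D}$.

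The true function agrees with $f_{D^*}$ on the design unless $I_{D^*}$ contains a design point. A given quarter of $I_d$ is chosen with probability at most $1/3$, so this exception has probability at most $2n3^{-D^*}\le2n^{-1/2}$.

Adding these two bounds to (8) and restoring the factor $5^B$ gives $10(1000/b)^Bn^{-\kappa/16}$. This bound is trivial if $D<0$ or $B\ge n$. Since $b\ge\min\{1,\omega(n^{-2})/16\}$, we have proved the first two parts of the following theorem.

**THEOREM 1.** *Let $\omega$ be any modulus.*

*(i) There is a prior on $\mathcal F_{III}(\omega)$ such that, for all $n\ge2$ and $0<\kappa\le1$, every procedure with $B$ scannings satisfies*

$$P(|\hat\xi-\xi|\le n^{-\kappa})\le10\,n^{-\kappa/16}\exp\{11B\psi(2\log n)\}.$$

*(ii) A number (5) of rectangular scannings is sufficient for $\mathcal F_{IV}(\omega)$.*

*(iii) If $\psi$ is regularly varying with index less than one, the least sufficient budget has exact order $\log n/\psi(\log n)$ for both types.*

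Part (iii) follows from (i) with $\kappa=1/2$ and from Karamata's theorem applied to (5).

When only continuity is assumed, as in the model of [1], the answer is as follows.

**THEOREM 2.** *(i) There are procedures with $O(\log n)$ rectangular scannings such that $n(\hat\xi_n-\xi)=O_P(1)$ for every continuous $g$, every $C\in[1,2]$ and every $\xi\in[1/4,3/4]$.*

*(ii) For any procedures with $B_n=o(\log n)$ arbitrary scannings, there are a fixed continuous $g$ and a fixed $\xi\in[1/4,3/4]$ such that, with $C=1$,*

$$\liminf_{n\to\infty}P(|\hat\xi_n-\xi|\le n^{-\kappa})=0\qquad\text{for every }\kappa>0.$$

PROOF. (i) Use the construction above with $\rho=1/\log n$ and $h'=\lceil h/2\rceil$. The noise in the $O(\log n)$ starting scannings tends to zero uniformly in probability. Every continuous $g$ has a modulus, and for large $n$ and $h$ this choice of $h'$ exceeds the required one.

(ii) Put $\delta_n=\sup_{k\ge n}(B_k+1)/\log k$, which tends to zero. By taking a least concave majorant, choose a modulus with $\omega(n^{-2})\ge\delta_n$ for $n\ge2$. Then $B_n\psi(2\log n)=o(\log n)$, so the bounds of Theorem 1(i) are summable along $n=2^k$. For almost every $(g,\xi)$ under the prior, the success probability thus tends to zero along this sequence for all rational $\kappa\in(0,1]$. ∎

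REMARK 1. The bound in Theorem 1(i) does not involve $\sigma$. It is caused by the continuous part and persists however small the errors are.

REMARK 2. Parts (i) and (ii) of Theorem 1 need not match outside the range of (iii). Hölder classes require a different prior.

## 3. The (III) and (IV) Functions with a Hölder Continuous Part

Let $\omega(\delta)=M\delta^\beta$, with $M>0$ and $0<\beta\le1$ known. Put $q=0$ for type (III) and $q=1$ for type (IV). Let $\lambda>1$ solve $\lambda^q(\lambda-1)=\beta$, so that

$$\lambda=1+\beta\ \text{ for (III)},\qquad\lambda=\frac{1+\sqrt{1+4\beta}}2\ \text{ for (IV)}.$$

We say that the *least budget* is $x_n+O(1)$ if $\lceil x_n\rceil+K$ is sufficient for some $K$, and $B_n-x_n$ is bounded below for every sufficient budget.

**THEOREM 3.** *(i) If $\beta\le1/2$, or if only rectangular scannings are allowed, the least budget is*

$$\log_2\log n+\log_\lambda\log n+O(1).$$

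*It is attained by rectangular scannings.*

*(ii) If $\beta>1/2$ and arbitrary scannings are allowed, the least budget is $\log_2\log n+O(1)$ for both types.*

The first term is due to the errors and is analogous to the cost of interpolation search (Yao and Yao [10]). The second is due to $g$. For $\beta=1$ the two values of $\lambda$ are the orders of Newton's method and the secant method; see Brent, Winograd and Wolfe [11] for optimal orders in root finding.

**LEMMA 4.** *Suppose that, for some $\gamma\in(0,1/2]$, we have $|\hat\tau-\tau|\le n^{1-\gamma}$ and $|\hat C-C|\le n^{-\gamma}$ with probability tending to one uniformly. Then $\log_2\log n+O(1)$ further rectangular scannings give $\hat\tau-\tau=O_P(1)$ uniformly.*

PROOF. Truncate $\hat C$ to $[1,2]$ and keep it fixed. Put $\nu=\beta\gamma/3$. For $h\le9n^{1-\gamma}$ and large $n$, we have $\omega(h/n)+|\hat C-C|\le n^{-2\nu}$. While $h>n^\nu$, (3) and (4) allow a step from $h$ to $\lceil hn^{-\nu/3}\rceil$ with probability tending to one. After $O(1)$ steps the estimate is $n^\nu$-good.

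Now use the bandwidths $H_k=2^{2^k+2k}$, with $k$ decreasing to $6$ from the least index for which $H_k\ge n^\nu$. There are $\log_2\log n+O(1)$ of them, all at most $n^{2\nu}$. Since $H_{k-1}=2^{k-2}\sqrt{H_k}$, (3) with $x=2^{k-6}$ shows that an $H_k$-good estimate becomes $H_{k-1}$-good except with probability $K4^{-k}$. The steps with index at most $k$ move it by at most $2H_k$. So the final error exceeds $3H_k$ with probability at most $K4^{-k}+o(1)$. ∎

PROOF OF THEOREM 3. *Sufficiency in (i).* Put $z_t=z_*+2\lambda^t/(\lambda-1)$ and $h_t=\lceil ne^{-z_t}\rceil$, where $z_*$ is a large constant. Let $T$ be the last index with $z_{T+1}\le\frac14\log n$. Then $T=\log_\lambda\log n+O(1)$. The equation for $\lambda$ gives

$$h_t(h_{t-q}/n)^\beta\le4e^{-\beta z_*}h_{t+1},\qquad1\le t\le T. \tag{9}$$

Since $h_t\ge n^{3/4}$, (3) with $x=n^{1/8}$ shows that $\bar e(h_t)\le(M+1)(h_t/n)^\beta$ for all $t\le T$, with probability tending to one.

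The start of Section 2 gives an $h_1$-good estimate in $O(1)$ scannings. For $t=0,\dots,T$, form $a_t=\lfloor\hat\tau-h_t/8\rfloor$ from the current estimate and scan $R_t=R(a_t,h_t)$. For $t\ge1$, make the step (4). For type (III) use $\hat C=1$. For type (IV) use, truncated to $[1,2]$,

$$\hat C=\frac{R_{t-1}-rR_t}{u-r},\qquad r=\frac{h_t}{h_{t-1}},\qquad u=1-\frac{a_t-a_{t-1}}{h_{t-1}}.$$

Here $r\le1/4$, and $u\ge1/2$ as long as the estimates are good. By (2), $|\hat C-C|\le4\bar e(h_{t-1})+\bar e(h_t)$.

For either type the new error is at most $6(M+1)h_t(h_{t-q}/n)^\beta$. By (9), this is at most $h_{t+1}/8$ when $z_*$ is large, so the estimates remain good. Finally $z_{t+1}\le2z_t$, whence $z_{T-1}\ge\frac1{32}\log n$. Lemma 4 applies with $\gamma=\beta/40$.

*Sufficiency in (ii).* Four scannings now replace all of the preceding steps. We read the jump from Fourier coefficients, as in Eckhoff [12], through a ratio of randomized measurements, as in [5].

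Let $\chi$ be a Lipschitz function that vanishes at $0$ and $1$ and equals one on $[1/8,7/8]$. Draw $k$ uniformly from $\{1,\dots,m\}$, where $m=\lfloor n^{1/3}\rfloor$. Scan the real and imaginary parts of

$$S_j=\sum_{i=1}^{n-1}(i/n)^j\chi(i/n)\,e^{2\pi\sqrt{-1}\,ki/n}(y_{i+1}-y_i),\qquad j=0,1.$$

The jump contributes $C(\tau/n)^je^{2\pi\sqrt{-1}\,k\tau/n}$. Each $\varepsilon_i$ has weight $O(m/n)$, so the errors contribute mean square $O(m^2/n)$.

The contribution of $g$ is the discrete Fourier transform $\hat c(k)$ of the $n$-periodic sequence given by $c_0=0$ and

$$c_i=(i/n)^j\chi(i/n)\{g((i+1)/n)-g(i/n)\},\qquad 1\le i<n.$$

By Abel summation, sums of $L=\lfloor n/(2m)\rfloor$ consecutive $c_i$ are $O(m^{-\beta})$. The transform of these moving sums has modulus at least $(2L/\pi)|\hat c(k)|$ for $1\le k\le m$. Parseval's identity gives

$$\frac1m\sum_{k=1}^m|\hat c(k)|^2\le\frac{Kn^2m^{-2\beta}}{mL^2}\le Km^{1-2\beta}.$$

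Thus $|S_0|$ and $\operatorname{Re}(S_1/S_0)$ estimate $C$ and $\tau/n$ within $O_P(n^{-(2\beta-1)/6})$. Lemma 4 applies.

*Necessity in (i): the cost of $g$.* The argument sharpens the idea of [6] that information can grow only geometrically. Let $\Lambda_I$ be the hat of height one on a dyadic interval $I\subset[0,1]$, and put $j_n=\lceil2\log_2n\rceil$. Take

$$g(x)=b_0\eta x+\sum_{0\le j<j_n}b_j\sum_{|I|=2^{-j}}\eta_I\Lambda_I(x),$$

with coefficients uniform on $[-1,1]$. For arbitrary scannings and $\beta\le1/2$, let $b_j=c2^{-\beta j}$. For rectangular scannings, let $b_j=c2^{-\beta j}(1+j)^{-2}$. In both cases, for small $c>0$,

$$b_0\delta+\sum_jb_j\min(1,2^{j+1}\delta)\le M\delta^\beta\qquad(0\le\delta\le1),$$

so $g$ has modulus $\omega$. Let $\xi$ be uniform on $[1/4,3/4)$ and, for type (IV), let $C$ be uniform on $[1,2]$. All these variables are independent.

Let $\Gamma$ be the covariance of $g+\varepsilon$ when the coefficients are replaced by standard normal ones. Let $v_t$ be the corresponding Gram–Schmidt vectors, and put $\Phi_t(x)=\sum_{i/n>x}v_{t,i}$. We claim that, for large $n$ and integers $1\le J\le\frac14\log_2n$,

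$$\operatorname{Leb}\{x:|\Phi_t(x)|>A(J)\}\le Kt2^{-J},\qquad A(J)=KJ^22^{\beta J}\ge2. \tag{10}$$

Let $d_I$ be the mean of $\Phi_t$ on the left half of $I$ minus its mean on the right half. Since $\langle v_t,g\rangle=\int\Phi_t\,dg$ and $v_t^T\Gamma v_t=1$,

$$b_0^2\Big(\int\Phi_t\Big)^2+\sum_{j<j_n}b_j^2\sum_{|I|=2^{-j}}d_I^2\le1.$$

Let $E_J$ denote averaging over dyadic intervals of length $2^{-J}$. The Haar expansion gives $|E_J\Phi_t|\le b_0^{-1}+\sum_{j<J}b_j^{-1}\le KJ^22^{\beta J}$.

In the first case, $\beta\le1/2$ implies

$$\|E_{j_n}\Phi_t-E_J\Phi_t\|_2^2\le\max_{j\ge J}2^{-j}b_j^{-2}\le K2^{-J(1-2\beta)}.$$

Also $\Phi_t=E_{j_n}\Phi_t$ outside a set of measure $1/n$. Chebyshev's inequality proves (10).

In the rectangular case, $v_t$ is piecewise constant with at most $3t$ breaks. On all but $3t$ dyadic intervals $I$ of length $2^{-J}$, the function $\Phi_t$ is a staircase with steps of a common size $u$. Its oscillation there is at most $|u|(n|I|+1)$, while $|d_I|\ge|u|(n|I|/2-1)$. The oscillation is thus at most $3/b_J$, which again proves (10).

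For a large integer $L$, define

$$J_{t+1}=\Big\lceil\beta\sum_{1\le s\le t-q}J_s\Big\rceil+L(t+1)^2,\qquad t\ge0.$$

With $J_0=0$ we have $J_{t+1}\le J_t+\beta J_{t-q}+2L(t+1)$ for $t\ge1$. Since $\lambda^{t+1}=\lambda^t+\beta\lambda^{t-q}$ and $\sum t\lambda^{-t}<\infty$, it follows that $J_t\le KL\lambda^t$, with $K$ independent of $L$. Put $A_t=A(J_t)$, and let $\Omega_t$ be the event that $|\Phi_s(\xi)|\le A_s$ for all $s\le t$.

With normal coefficients, the density of $X_1,\dots,X_t$ given $(\xi,C)$ is $\prod_s\varphi(x_s-C\Phi_s(\xi))$, where $\varphi$ is the standard normal density. On $\Omega_t$ its $s$th factor is at most $\sup_{|u|\le2A_s}\varphi(x_s-u)$, whose integral is at most $3A_s$.

For type (IV), we bound the first $t-1$ factors in this way and average the last over $C$. If $|u|\le A_t$, then considering $|u|<|x|/4$ and $|u|\ge|x|/4$ separately gives

$$\int_1^2\varphi(x-Cu)\,dC\le\varphi(x/2)+\min(1,4/|x|)\,1\{|x|\le4A_t\}.$$

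The right side has integral at most $K\log A_t$. This saving on the latest scanning is what separates the two types.

Let $\mathcal L\subset[0,1]$ be determined by the first $t$ answers and have measure at most $\mu$. Integrate the density bounds over $\xi\in\mathcal L$ and then over the answers. Return to uniform coefficients by Lemma 1. For large $L$ we obtain

$$P(\Omega_t,\ \xi\in\mathcal L)\le\mu\,2^{\beta\sum_{s\le t-q}J_s+K(t+1)^2\log(2L)}\le\mu\,2^{J_{t+1}-L(t+1)^2/2}. \tag{11}$$

Let $t_1$ be the last $t$ with $J_{t+1}\le\frac14\log_2n$. For fixed $L$,

$$\log_\lambda\log n-O(1)\le t_1\le\log_2n .$$

For $t<t_1$, (10) and (11) give $P(\Omega_t\setminus\Omega_{t+1})\le K(t+1)2^{-L(t+1)^2/2}$. Given $\zeta>0$, choose $L$ so that these bounds sum to less than $\zeta$. Every set $\mathcal L$ of measure at most $\mu$ determined by the first $t_1$ answers then satisfies

$$P(\xi\in\mathcal L)\le\zeta+n^{1/4}\mu. \tag{12}$$

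*Necessity in (i): the two costs add.* Suppose that, along a subsequence,

$$\log_2\log n+\log_\lambda\log n-B_n\to\infty.$$

Adding scannings if necessary, assume $B=B_n\ge t_1$. Fix $m\ge4$. Eventually $m2^{B-t_1}\le\frac14\log_2n$.

For $t_1\le t\le B$, let $l_t$ be the largest power of $1/2$ such that

$$nl_t\le2^{m2^k-2k-m/2},\qquad k=B-t.$$

Put $l_t=l_{t_1}$ for $t<t_1$. These lengths are nonincreasing and lie in $[1/n,n^{-3/4}]$. Let $Q_t$ be the half-open dyadic interval of length $l_t$ containing $\xi$.

Let $u_t$ be the Euclidean Gram–Schmidt vectors, and put $\Psi_t(x)=\sum_{i/n>x}u_{t,i}$. By the Cauchy–Schwarz inequality, the oscillations on dyadic intervals of length $l\ge1/n$ satisfy

$$\sum_{|I|=l}(\operatorname{osc}_I\Psi_t)^2\le2nl. \tag{13}$$

Given $(g,C,\xi)$ and the past, $\langle u_t,y\rangle$ is $N(\langle u_t,g\rangle+C\Psi_t(\xi),\sigma^2)$. Let $P^{(t)}$ be the joint law of the parameters and all answers when, for $s\le t$, the argument $\xi$ of $\Psi_s$ is replaced by the left endpoint of $Q_s$. Then $P^{(0)}$ is the true law. Under $P^{(t)}$, given $g$, $C$, $Q_t$ and the first $t$ answers, $\xi$ is uniform on $Q_t$.

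By (13), the intervals of length $l_{t_1}$ on which some $\Psi_s$, $s\le t_1$, oscillates by more than $n^{-1/16}$ have total measure at most $2t_1n^{-3/8}$. Lemma 2 and (12) give

$$\|P^{(0)}-P^{(t_1)}\|\le2\zeta+o(1).$$

For $t_1\le t<B$, conditional uniformity and (13) give

$$E^{(t)}(\operatorname{osc}_{Q_{t+1}}\Psi_{t+1})^2\le\frac{2nl_{t+1}^2}{l_t}\le2^{6-2(B-t)-m/2}.$$

Applying Lemma 2 to consecutive laws and summing, we get $\|P^{(t_1)}-P^{(B)}\|\le K2^{-m/4}$.

Under $P^{(B)}$, the location is conditionally uniform on an interval of length at least $2^{m/2-1}/n$. Therefore, under the true law,

$$P(n|\hat\xi-\xi|\le2^{m/4})\le2\zeta+K2^{-m/4}+o(1).$$

Here $K$ depends only on $\sigma$. Since $\zeta$ and $m$ are arbitrary, the budget is not sufficient.

*Necessity in (ii).* Use the last argument with $g=0$, $C=1$ and $t_1=0$. ∎

REMARK 3. The upper bounds in all three theorems use only that the errors are independent, with mean zero and variance at most $\sigma^2$. Normality is used for the lower bounds.

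## 4. Some Numerical Values

The table gives the coefficient of $\log\log n$ in Theorem 3, with natural logarithms.

| $\beta$ | 1/4 | 1/2 | 3/4 | 1 |
|---|---|---|---|---|
| (III), rectangular | 5.92 | 3.91 | 3.23 | 2.89 |
| (IV), rectangular | 6.76 | 4.65 | 3.91 | 3.52 |
| (III), arbitrary | 5.92 | 3.91 | 1.44 | 1.44 |
| (IV), arbitrary | 6.76 | 4.65 | 1.44 | 1.44 |

For rougher functions, Theorem 1(iii) gives the following exact orders for both types.

| $\omega(\delta)$ near zero | Number of scannings |
|---|---|
| $\exp\{-(\log 1/\delta)^\gamma\}$, $0<\gamma<1$ | $(\log n)^{1-\gamma}$ |
| $(\log1/\delta)^{-\gamma}$, $\gamma>0$ | $\log n/\log\log n$ |
| $1/\log\log(1/\delta)$ | $\log n/\log\log\log n$ |

These values are asymptotic, and we have not optimized the constants in the procedures. For model (1) they lead to three conclusions.

(1) Under continuity alone, order $\log n$ scannings are needed even for an arbitrarily slow polynomial rate, and that order already gives the rate $1/n$.

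(2) When $\beta\le1/2$, or when the rectangular kernel is used, knowing the magnitude saves a fixed proportion of the scannings.

(3) In the Hölder scale $0<\beta\le1$, the rectangular kernel is within a bounded number of scannings of the best linear procedure exactly when $\beta\le1/2$.

## References

[1] Qiu, P., Asano, C. and Li, X.: *Estimation of jump regression function*, Bull. Inform. Cybernet. **24**, (1991), 197–212.

[2] Korostelev, A. P.: *On minimax estimation of a discontinuous signal*, Theory Probab. Appl. **32**, (1987), 727–730.

[3] Raimondo, M.: *Minimax estimation of sharp change points*, Ann. Statist. **26**, (1998), 1379–1397.

[4] Kovács, S., Li, H., Haubner, L., Munk, A. and Bühlmann, P.: *Optimistic search: change point estimation for large-scale data via adaptive logarithmic queries*, J. Mach. Learn. Res. **25**, (2024); arXiv:2010.10194.

[5] Indyk, P., Price, E. and Woodruff, D. P.: *On the power of adaptivity in sparse recovery*, Proc. FOCS, (2011), 285–294.

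[6] Price, E. and Woodruff, D. P.: *Lower bounds for adaptive sparse recovery*, Proc. SODA, (2013); arXiv:1205.3518.

[7] Ball, K.: *Volumes of sections of cubes and related problems*, Lecture Notes in Math. **1376**, (1989), 251–260.

[8] Rudelson, M. and Vershynin, R.: *Small ball probabilities for linear images of high-dimensional distributions*, Int. Math. Res. Not., (2015), 9594–9617.

[9] Cohen, M. B., Lee, Y. T., Musco, C., Musco, C., Peng, R. and Sidford, A.: *Uniform sampling for matrix approximation*, Proc. ITCS, (2015), 181–190.

[10] Yao, A. C. and Yao, F. F.: *The complexity of searching an ordered random table*, Proc. FOCS, (1976), 173–177.

[11] Brent, R., Winograd, S. and Wolfe, P.: *Optimal iterative processes for root-finding*, Numer. Math. **20**, (1973), 327–341.

[12] Eckhoff, K. S.: *Accurate reconstructions of functions of finite regularity from truncated Fourier series expansions*, Math. Comp. **64**, (1995), 671–690.
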